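\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\ii{{\mathrm i}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact conditions for synchronization by strong coupling via multiple directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider identical, globally Lipschitz dynamical systems coupled linearly via $r$ constant directed networks with nonnegative weights, the $k$-th network acting through a real matrix $D_k$. We determine for which $D_k$ a spanning directed tree in the reversal of the graph sum always guarantees synchronization under strong coupling. This happens if and only if the $D_k$ are simultaneously triangularizable and have positive eigenvalues. If only balanced networks are allowed, the exact condition is a common block triangular form with Hermitian positive definite diagonal blocks. If only commuting Laplacian matrices are allowed, it is that the $D_k$ have positive eigenvalues and their real linear combinations have real eigenvalues. We also give exact conditions for singular $D_k$ when each network is rooted, for connected undirected networks, and for the reverse problem in which the networks are fixed and the $D_k$ range over one of four classes.
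\end{abstract}

\begin{IEEEkeywords}
synchronization, multilayer networks, directed graphs, simultaneous triangularization
\end{IEEEkeywords}

\section{Introduction}

A basic question about coupled dynamical systems is whether they can be synchronized by increasing the coupling strength. For one directed network and suitable coupling the answer is topological: it is enough that some system influences all the others, directly or indirectly \cite{wu2005}. However, agents often interact through several channels at once, such as mechanical links and radio links. Each channel has its own graph, with Laplacian matrix $L_k$, and acts on the state through its own matrix $D_k$. The total coupling is then $\sum_k L_k\otimes D_k$.

Wu \cite{wu2021} extended the topological answer to this setting, with the graph sum in place of the single graph. Corollary 3.1 of that paper concerns Lipschitz systems, commuting normal $L_k$, and normal $D_k$ whose convex combinations have their spectra in the open right half plane.\footnote{One more hypothesis on the $D_k$ is needed there; see Section \ref{sec:examples}.} Local stability of such arrays is analyzed in \cite{sorrentino,genio,berner}, and \cite{belykh} shows that a coupling which helps in one network can be harmful when networks are combined. Liu \cite{liu} and Xu and Liu \cite{xuliu} allow noncommuting directed $L_k$. In \cite{xuliu}, strong connectivity of certain weighted graph sums suffices when the $D_k$ are diagonal, while general symmetric $D_k$ require a further matrix inequality involving the whole network. The model can also be viewed as one graph with matrix weights. For such graphs Tuna \cite{tuna} showed by example that synchronization can fail without symmetry, and recent stability criteria use generalized balance \cite{niu} or matrix phases \cite{kastendiek}.

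These works provide sufficient conditions, tests for a given network, or individual counterexamples. For constant coupling and globally Lipschitz systems, we 1) find all real $D_k$ for which the graph sum criterion is valid on all directed networks, on all balanced networks, and on all networks with commuting Laplacian matrices, 2) do the same when each network is rooted by itself, a case in which we also treat undirected networks, and 3) find all networks for which the criterion is valid for every choice of the $D_k$ in each of four classes. The sufficiency proofs are short, and for diagonal or symmetric $D_k$ their ideas appear in \cite{xuliu,niu}. The main contribution is necessity. It shows, for instance, that {\em any} two noncommuting symmetric positive definite matrices can be placed on two unweighted strongly connected graphs so that strong coupling prevents global synchronization, whatever the Lipschitz dynamics.

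Section \ref{sec:prelim} contains the matrix theory. It is applied to continuous-time systems in Section \ref{sec:continuous}, where the main result is Theorem \ref{thm:main}, and to discrete-time systems close to the identity map in Section \ref{sec:discrete}.

\section{Mathematical preliminaries}\label{sec:prelim}

We write $e$ for the all-ones vector, $\ii$ for the imaginary unit, $X^*$ for the conjugate transpose and $\He X=\frac12(X+X^*)$. Norms are Euclidean. Real spectra are ordered as $\lambda_1\le\lambda_2\le\cdots$. The symbols $\succ$ and $\succeq$ are used only for Hermitian matrices. A matrix $X$ is {\em accretive} if $\He X\succeq0$ and {\em strictly accretive} if $\He X\succ0$. It is {\em positive stable} if all its eigenvalues have positive real part, and {\em unstable} if some eigenvalue has negative real part. Instability persists under small perturbations.

A {\em tuple} $A=(A_1,\dots,A_r)$ consists of square matrices of the same order. We put
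\[
A_\Sigma=\sum_k A_k,\qquad C(M,A)=\sum_k M_k\otimes A_k ,
\]
and we use the following elementary facts.
\begin{itemize}
\item $C(M,A)$ is similar to $C(A,M)$. If the $A_k$ are brought to a common block triangular form, the spectrum of $C(M,A)$ is the union of the spectra of $C(M,B)$ over the tuples $B$ of diagonal blocks (cf.\ \cite[Lemma 2.1]{wu2021}).
\item If $M_k'X=XM_k$ for all $k$ and $X$ has full column rank, every eigenvalue of $C(M,A)$ is one of $C(M',A)$.
\item $\lambda$ is an eigenvalue of $C(M,A)$ if and only if
\begin{equation}\label{eqn:vec}
\sum_k A_kYM_k^T=\lambda Y\quad\mbox{for some }Y\neq0 .
\end{equation}
\item Replacing each complex matrix $M_k=R_k+\ii J_k$, with $R_k$ and $J_k$ real, by its {\em real form} $\left(\begin{smallmatrix}R_k&-J_k\\J_k&R_k\end{smallmatrix}\right)$ retains all eigenvalues of $C(M,A)$. It also preserves being accretive and being Hermitian positive definite.
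\end{itemize}

Graphs are directed, have $n\geq2$ vertices and have weights $a_{ij}\geq0$. An edge from $i$ to $j$ means that $a_{ij}>0$, i.e.\ that system $i$ receives the state of system $j$. The Laplacian matrix $L$ has off-diagonal entries $-a_{ij}$ and satisfies $Le=0$. The graph is {\em balanced} if $e^TL=0$, and {\em rooted} if its reversal contains a spanning directed tree.

Let the columns of $Q$ be an orthonormal basis of $e^\perp$ and put $\bar L=Q^TLQ$. Then $Q^TL=\bar LQ^T$, and the spectrum of $L$ is that of $\bar L$ together with one zero. The matrix $\bar L$ is never unstable, and it is positive stable if and only if the graph is rooted \cite{wuLAA}. If the graph is balanced, then $\He L$ is the Laplacian matrix of an undirected graph. In that case $\bar L$ is accretive, and strictly so if the graph is rooted.

\begin{definition}
A {\em multinetwork} is a tuple $L$ of Laplacian matrices. Their graphs are its {\em layers}, and the graph of $L_\Sigma$ is its {\em graph sum}. It is {\em balanced} if all layers are balanced, and {\em commuting} if the $L_k$ commute. We write $\bar L=(\bar L_1,\dots,\bar L_r)$.
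\end{definition}

\begin{definition}
We consider three conditions on a real tuple $A$. Similarities may be complex.
\begin{itemize}
\item[(T)] One similarity makes all $A_k$ upper triangular with nonnegative real diagonal entries.
\item[(S)] One similarity makes all $A_k$ block upper triangular, with the same partition and with Hermitian positive semidefinite diagonal blocks.
\item[(H)] Every real linear combination of the $A_k$ has only real eigenvalues, and those of each $A_k$ are nonnegative.
\end{itemize}
\end{definition}

Clearly (T) implies (S) and (S) implies (H). To handle (H) we need G{\aa}rding's theorem on hyperbolic polynomials, which for the determinant reads as follows.

\begin{lemma}[\cite{garding}]\label{lem:garding}
Let $\cal V$ be a real vector space of matrices that contains $I$ and whose members have only real eigenvalues. If $X,Y\in\cal V$, then $\lambda_1(X+Y)\geq\lambda_1(X)+\lambda_1(Y)$. If also $\lambda_1(X)>0$, then $t\mapsto\det(Y+tX)$ has only real roots, so that $X+\ii Y$ is nonsingular.
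\end{lemma}

\begin{lemma}\label{lem:suff}
Let $A$ and $M$ be real tuples for which one of the following holds:
\begin{itemize}
\item[(a)] every $A_k$ is nonsingular, and $\sum_k\gamma_kM_k$ is positive stable whenever all $\gamma_k>0$;
\item[(b)] $A_\Sigma$ is nonsingular, and $\sum_k\gamma_kM_k$ is positive stable whenever the $\gamma_k$ are nonnegative and not all zero.
\end{itemize}
Then $C(M,A)$ is positive stable in each of these cases:
\begin{enumerate}
\item $A$ satisfies (T);
\item $A$ satisfies (S), the $M_k$ are accretive, and the combinations in (a), respectively (b), are strictly accretive;
\item $A$ satisfies (H) and the $M_k$ commute.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $\gamma_{kj}$ be the $j$-th diagonal entry of the triangular form of $A_k$. The spectrum of $C(M,A)$ is the union over $j$ of the spectra of $\sum_k\gamma_{kj}M_k$. Under (a) all $\gamma_{kj}$ are positive. Under (b) they are nonnegative and $\sum_k\gamma_{kj}>0$.

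2) For a tuple $B$ of Hermitian diagonal blocks we have $\He C(M,B)=\sum_k\He M_k\otimes B_k$. Under (a),
\begin{equation}\label{eqn:energy}
\He C(M,B)\succeq \min_k\lambda_1(B_k)\,(\He M_\Sigma\otimes I)\succ0 .
\end{equation}
Under (b), $\He C(M,B)\succeq\min_k\lambda_1(\He M_k)\,(I\otimes B_\Sigma)\succ0$.

3) Triangularize the $M_k$ simultaneously, and let $z_1,\dots,z_r$ be their entries in one diagonal position. We must show that $\sum_kz_kA_k$ is positive stable. Put $X=\sum_k(\re z_k)A_k$. Under (a) the numbers $\re z_k$ are nonnegative and not all zero, and Lemma \ref{lem:garding} gives $\lambda_1(X)\geq\sum_k(\re z_k)\lambda_1(A_k)>0$. Under (b) they are all positive and $\lambda_1(X)\geq(\min_k\re z_k)\lambda_1(A_\Sigma)>0$. The last part of Lemma \ref{lem:garding} now shows that $sI+\sum_kz_kA_k$ is nonsingular for $\re s\geq0$.
\end{IEEEproof}

Can any of the three conditions be relaxed when $M$ comes from a multinetwork? The next theorem shows that it cannot.

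\begin{theorem}\label{thm:unstable}
Let $A$ be a real tuple.
\begin{enumerate}
\item If (H) fails, then $C(L,A)$ is unstable for some commuting multinetwork $L$ with normal $L_k$.
\item If (S) fails, then $C(L,A)$ is unstable for some balanced multinetwork $L$.
\item If (T) fails, then $C(L,A)$ is unstable for some multinetwork $L$.
\end{enumerate}
In each case all layers can be chosen unweighted and strongly connected.
\end{theorem}

We prove three lemmas first. The first is a variant of Vol\v{c}i\v{c}'s structure theorem for stable linear pencils \cite{volcic}, whose proof also rests on convex separation. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:accretive}
If a real tuple $A$ violates (S), then $C(M,A)$ is unstable for some tuple $M$ of real strictly accretive matrices of order at least $2$.
\end{lemma}
\begin{IEEEproof}
It is enough to find complex accretive $M_k$, since we can then pass to real forms and add a small positive multiple of $I$. Suppose there are none. Bring $A$ to a block triangular form in which each tuple $B$ of diagonal blocks is irreducible, i.e.\ has no nontrivial common invariant subspace over $\C$. Then $C(M,B)$ is not unstable for any accretive $M$. We will show that one similarity makes all $B_k$ Hermitian positive semidefinite, so that (S) holds. We may assume $B\neq0$. Taking all $M_k$ equal to the scalar $1$, $\ii$ or $-\ii$ shows that $B_\Sigma$ has nonnegative real eigenvalues.

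Fix $\lambda$ with $\re\lambda<0$. The convex cones
\[
\Big\{\sum_kB_kZ_k: Z_k\mbox{ accretive}\Big\},\qquad\{\lambda W:W\succ0\}
\]
are disjoint. Indeed, if $\sum_kB_kZ_k=\lambda W$, then Eq.~(\ref{eqn:vec}) holds for $B$ with $Y=W^{1/2}$ and the accretive matrices $M_k=(Y^{-1}Z_kY^{-1})^T$. Hence there is a matrix $V_\lambda$ of norm one such that $X\mapsto\re\tr(V_\lambda X)$ is nonnegative on the first cone and nonpositive on the second. Each $Z_k$ can be any skew-Hermitian or any positive semidefinite matrix, so $V_\lambda B_k$ is Hermitian positive semidefinite. Also $\He(\lambda V_\lambda)\preceq0$. Letting $\lambda\to\ii$ along a suitable sequence, we obtain $V\neq0$ with
\[
S_k:=VB_k\succeq0,\qquad J:=\frac{V-V^*}{2\ii}\succeq0 .
\]

If $Vu=0$, then $u^*Ju=0$, so $Ju=0$ and $V^*u=0$. Therefore $VB_ku=S_k^*u=B_k^*V^*u=0$. Thus $\ker V$ is invariant, and $V$ is nonsingular by irreducibility. The subspace $\ker S_\Sigma=\bigcap_k\ker B_k$ is also invariant and proper, so $S_\Sigma\succ0$. Since $B_\Sigma=V^{-1}S_\Sigma$ has real trace,
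\[
0=\im\tr(V^{-1}S_\Sigma)=-\tr\big(V^{-1}J(V^{-1})^*S_\Sigma\big).
\]
This forces $J=0$, so $V$ is Hermitian. The Hermitian matrix $S_\Sigma^{1/2}V^{-1}S_\Sigma^{1/2}$ is similar to $B_\Sigma$, whence $V\succ0$. Finally, $V^{1/2}B_kV^{-1/2}=V^{-1/2}S_kV^{-1/2}\succeq0$.
\end{IEEEproof}

The matrices $M_k$ just found need not have the sign pattern of Laplacian matrices. The second lemma realizes them, all at once, on an invariant subspace of a balanced multinetwork.

\begin{lemma}\label{lem:embed}
Let $M$ be a tuple of real strictly accretive matrices of order $N\geq2$. There are a balanced multinetwork $L$ with all weights positive and a matrix $X$ of full column rank such that $e^TX=0$ and $L_kX=XM_k$ for all $k$. If the $M_k$ are symmetric, the $L_k$ can be chosen symmetric.
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon>0$ so that the matrices $M_k'=M_k-\epsilon I$ are strictly accretive. Choose $h>0$ so that $\|I-hM_k'\|<1$ for all $k$, and then an integer $d\geq1$ with
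\[
\rho:=\frac{d}{d+N-1}\geq\max_k\|I-hM_k'\| .
\]
By the singular value decomposition, a real matrix of norm at most one is a convex combination of orthogonal matrices. So $I-hM_k'=\rho\sum_l\theta_{kl}O_{kl}$, where the $O_{kl}$ are orthogonal, $\theta_{kl}\geq0$ and $\sum_l\theta_{kl}=1$.

Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^N$. For a suitable positive multiple $\kappa(t)$ of $(1+t)^d$ and every unit vector $u$,
\begin{equation}\label{eqn:kernel}
\int\kappa(u^Tv)\,d\sigma(v)=1,\quad \int\kappa(u^Tv)\,v\,d\sigma(v)=\rho u .
\end{equation}
The second integral is parallel to $u$ by symmetry. Its value follows because, under $\kappa(u^Tv)\,d\sigma(v)$, the variable $(1+u^Tv)/2$ has the beta distribution with parameters $d+\frac{N-1}{2}$ and $\frac{N-1}{2}$.

Spherical designs of every strength exist \cite{seymour}. That is, there are unit vectors $p_1,\dots,p_n$ such that $\frac1n\sum_jg(p_j)=\int g\,d\sigma$ for all polynomials $g$ of degree at most $d+1$. Let $X$ have rows $p_i^T$. Then $e^TX=0$ and $X^TX=\frac nNI$. Define nonnegative matrices $W_k$ by
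\[
(W_k)_{ij}=\frac1n\sum_l\theta_{kl}\,\kappa(p_i^TO_{kl}\,p_j).
\]
The integrands in Eq.~(\ref{eqn:kernel}) have degree at most $d+1$. Hence $W_k$ is doubly stochastic, $W_kX=X(I-hM_k')$ and $W_k^TX=X(I-hM_k')^T$. The matrices
\[
L_k=\frac1h(I-W_k)+\epsilon\Big(I-\frac1nee^T\Big)
\]
are therefore balanced Laplacian matrices with positive weights, with $L_kX=XM_k$ and $L_k^TX=XM_k^T$. If $M_k$ is symmetric, replace $L_k$ by $\He L_k$.
\end{IEEEproof}

The third lemma separates directed networks from balanced ones. We use a commutator to build an acyclic network that amplifies a sinusoidal signal, and then join many copies in a ring. The principle that amplification along a chain destabilizes a long ring is familiar from work on string stability of vehicle platoons.

\begin{lemma}\label{lem:ring}
Let $B$ be a tuple of Hermitian positive semidefinite matrices that do not all commute. Then $C(L,B)$ is unstable for some multinetwork $L$.
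\end{lemma}
\begin{IEEEproof}
By restricting to the orthogonal complement of the common kernel we may assume $B_\Sigma\succ0$. The convex cone $\Gamma=\{\sum_k\gamma_kB_k:\gamma_k>0\}$ then consists of positive definite matrices. Its closure contains every $B_k$, so there are $G_1,G_2\in\Gamma$ that do not commute. Put $G=G_1+G_2$.

A graph whose edges carry weights $W_{ij}=\sum_ka^{(k)}_{ij}B_k\in\Gamma$ defines a multinetwork $L$ with weights $a_{ij}^{(k)}$ in layer $k$. Put $W_{ij}=0$ when there is no edge. The equation $C(L,B)x=-sx$ says that at each vertex $i$
\begin{equation}\label{eqn:node}
\Big(sI+\sum_jW_{ij}\Big)x_i=\sum_jW_{ij}x_j .
\end{equation}
We seek such a graph with a solution $x\neq0$ and $\re s>0$.

{\em Step 1: modules.} A {\em module} is a graph with weights in $\Gamma$ on vertices $0,\dots,q$, $q\geq1$, in which every edge goes to a vertex of lower index and every vertex $i\geq1$ has an outgoing edge. We call $0$ its input and $q$ its output. For $\re s\geq0$, Eq.~(\ref{eqn:node}) for $i=1,\dots,q$ determines $x_1,\dots,x_q$ successively from $x_0$. Write $x_q=\Phi(s)x_0$. The matrix $\Phi$ is rational, has no poles in $\re s\geq0$, and tends to $0$ as $s\to\infty$.

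Let $\cal F$ be the closure of the set of values $\Phi(\ii)$ over all modules. Identifying the output of one module with the input of another shows that $\cal F$ is closed under products.

Let $W\in\Gamma$ and $t>0$. A path of $q$ edges of weight $qW/t$ gives $\Phi(\ii)=(I+\ii tW^{-1}/q)^{-q}$. Letting $q\to\infty$ shows that $\cal F$ contains the unitary matrix $\exp(-\ii tW^{-1})$. The inverse of a unitary matrix is a limit of its positive powers, so
\begin{equation}\label{eqn:unitary}
\exp(\ii tW^{-1})\in{\cal F}\quad\mbox{for all }t\in\R,\ W\in\Gamma .
\end{equation}
Next, give a module a new output vertex, with an edge of weight $\tau G_1$ to the old output and an edge of weight $\tau G_2$ to the input. This replaces $\Phi(s)$ by $(sI/\tau+G)^{-1}(G_1\Phi(s)+G_2)$. Letting $\tau\to\infty$, we get
\begin{equation}\label{eqn:mix}
I+G^{-1}G_1(U-I)\in{\cal F}\quad\mbox{for all }U\in{\cal F}.
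\end{equation}

{\em Step 2: an amplifying module.} Put $X_1=\ii G_1^{-1}$ and $X_2=\ii G^{-1}$. By Eq.~(\ref{eqn:unitary}), $\cal F$ contains
\begin{align*}
U_\epsilon&=\exp(\epsilon X_1)\exp(\epsilon X_2)\exp(-\epsilon X_1)\exp(-\epsilon X_2)\\
&=I+\epsilon^2(G^{-1}G_1^{-1}-G_1^{-1}G^{-1})+O(\epsilon^3).
\end{align*}
For $U=U_\epsilon$, the matrix in Eq.~(\ref{eqn:mix}) has determinant $1+\delta\epsilon^2+O(\epsilon^3)$, where
\[
\delta=\tr(G^{-1}G_1G^{-1}G_1^{-1})-\tr(G^{-2}).
\]
Take an orthonormal eigenbasis of $G_1$, with eigenvalues $g_a>0$, and let $h_{ab}$ be the entries of $G^{-1}$ in this basis. Then
\[
\delta=\sum_{a,b}|h_{ab}|^2\Big(\frac{g_b}{g_a}-1\Big)=\sum_{a<b}|h_{ab}|^2\frac{(g_a-g_b)^2}{g_ag_b}.
\]
This is positive because $G^{-1}$ does not commute with $G_1$. Hence some module has $|\det\Phi(\ii)|>1$. Fix this module. By continuity, $\Phi(s_0)$ has spectral radius greater than one at some $s_0$ with $\re s_0>0$.

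{\em Step 3: the ring.} The spectral radius of $\Phi(s_0+t)$ tends to zero as $t\to+\infty$. So there are $s_1$ with $\re s_1>0$ and $\mu_1$ with $|\mu_1|=1$ such that $\det(\mu_1I-\Phi(s_1))=0$. The function $s\mapsto\det(\mu_1I-\Phi(s))$ is holomorphic in $\re s>0$, and it is not identically zero since $\Phi(\infty)=0$. By Rouch\'e's theorem, $\det(\mu I-\Phi(s))$ has a zero in $\re s>0$ for every $\mu$ close enough to $\mu_1$. We choose such a $\mu$ to be a root of unity. This gives $p\geq2$, $v\neq0$ and $s$ with
\[
\re s>0,\qquad\Phi(s)v=\mu v,\qquad\mu^p=1 .
\]
Take copies of the module indexed by $l\in\Z_p$, and identify the output of copy $l$ with the input of copy $l+1$. On copy $l$ use the solution with input $\mu^lv$. Its output is $\mu^{l+1}v$, so the values agree at the identified vertices. All edges leaving a given vertex lie in the one copy in which that vertex is not the input. Thus Eq.~(\ref{eqn:node}) holds at every vertex.
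\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:unstable}]
We first construct weighted examples.

1) If some $A_l$ has a negative eigenvalue, let layer $l$ be the cycle on two vertices and let the other layers be empty. Otherwise some real combination $\sum_ky_kA_k$ has a nonreal eigenvalue $\mu$. As this matrix is real, we may take $\im\mu>0$. Let $\Pi$ be the cyclic shift of order $n$, let $\theta=2\pi/n$, and put $L_k=|y_k|(I-\Pi^{\sgn y_k})$. On the eigenvector of $\Pi$ for $\exp(-\ii\theta)$, the matrix $L_k$ has the eigenvalue $z_k=\ii\theta y_k+O(\theta^2)$. As $n\to\infty$, $\theta^{-1}\sum_kz_kA_k$ tends to $\ii\sum_ky_kA_k$, which has the eigenvalue $\ii\mu$ of negative real part. So $C(L,A)$ is unstable for large $n$. In both cases the $L_k$ are circulant.

2) Combine Lemmas \ref{lem:accretive} and \ref{lem:embed}.

3) If (S) fails, use 2). If (S) holds, some tuple $B$ of Hermitian diagonal blocks does not commute, since otherwise diagonalizing the blocks would give (T). Apply Lemma \ref{lem:ring} to $B$.

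It remains to remove the weights. Being balanced and being circulant are linear conditions on the weights with rational coefficients, and the complete graph satisfies both. After a small perturbation and a rescaling, we may therefore assume that all weights $a_{ij}^{(k)}$, $i\neq j$, are positive integers. Let the integer $q$ exceed all of them. On the vertex set $\Z_n\times\Z_q$, let the new layer $k$ have edges from $(i,u)$ to $(i,u+1)$ and to $(j,u+w)$ for $j\neq i$ and $0\le w<a_{ij}^{(k)}$.

These layers are unweighted and strongly connected. Their Laplacian matrices satisfy $L_k'(I\otimes e)=(I\otimes e)L_k$, so $C(L',A)$ is unstable. The indegree and outdegree of $(i,u)$ exceed the weighted ones of $i$ by one, so balance is preserved. If the $L_k$ are circulant, the $L_k'$ are linear combinations of translations of the group $\Z_n\times\Z_q$, and so they commute and are normal.
\end{IEEEproof}

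Symmetric $M_k$ lead to a condition of a different kind.

\begin{definition}
A real tuple $A$ satisfies (U) if $A_\Sigma$ is positive stable and, for $\lambda=0$ and for $\lambda=\ii$, the equation
\begin{equation}\label{eqn:U}
\sum_{k=1}^rA_kZ_k=\lambda Z_0
\end{equation}
has no solution in nonzero Hermitian positive semidefinite matrices $Z_0,\dots,Z_r$ that all have the same range.
\end{definition}

For each $\lambda$ the solutions form a convex set. Apart from one eigenvalue test, (U) thus consists of two convex feasibility problems in matrices of the same order as the $A_k$.

\begin{lemma}\label{lem:U}
A real tuple $A$ satisfies (U) if and only if $C(M,A)$ is positive stable for all tuples $M$ of real symmetric positive definite matrices, of all orders.
\end{lemma}
\begin{IEEEproof}
Assume (U), and suppose that $C(M,A)$ has an eigenvalue $\lambda$ on the imaginary axis. By conjugating $\lambda$ and rescaling $M$ we may take $\lambda\in\{0,\ii\}$. With $Y$ as in Eq.~(\ref{eqn:vec}), the matrices $Z_0=YY^*$ and $Z_k=YM_kY^*$ have the range of $Y$ and solve Eq.~(\ref{eqn:U}), a contradiction. So no eigenvalue meets the imaginary axis as $M$ moves along the segment to $(I,\dots,I)$. At that endpoint the matrix is $I\otimes A_\Sigma$, which is positive stable. Hence $C(M,A)$ is positive stable.

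Conversely, the choice $M_k=1$ shows that $A_\Sigma$ is positive stable. Given a solution of Eq.~(\ref{eqn:U}), write $Z_0=YY^*$ with $Y$ of full column rank. Then $Z_k=YN_kY^*$ with $N_k\succ0$, and cancelling $Y^*$ gives $\sum_kA_kYN_k=\lambda Y$. If $M_k$ is the real form of $N_k^T$, then $C(M,A)$ has the eigenvalue $\lambda$, a contradiction.
\end{IEEEproof}

\section{Continuous-time systems}\label{sec:continuous}

Let $L$ be a multinetwork and $D$ a tuple of real $m$ by $m$ matrices. We study
\begin{equation}\label{eqn:main}
\dot x=F(x,t)-\xi\sum_{k=1}^r(L_k\otimes D_k)x ,
\end{equation}
where $x=(x_1,\dots,x_n)$ with $x_i\in\R^m$, the vector $F(x,t)$ has components $f(x_i,t)$, and $\xi>0$. We call $f$ {\em Lipschitz} if it is continuous and there is a constant $c$ with $\|f(y,t)-f(z,t)\|\le c\|y-z\|$ for all $y,z,t$. As in \cite{wu2021}, {\em globally synchronizing} means that all differences $x_i-x_j$ tend to zero along every solution.

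\begin{definition}
{\em Strong coupling synchronizes} $(L,D)$ if, for every Lipschitz $f$, Eq.~(\ref{eqn:main}) is globally synchronizing for all sufficiently large $\xi$. {\em Strong coupling desynchronizes} $(L,D)$ if, for every Lipschitz $f$ and all sufficiently large $\xi$, we have $\max_{i,j}\|x_i-x_j\|\to\infty$ for a nonempty open set of initial conditions.
\end{definition}

A standard Lyapunov argument reduces both properties to the matrix $\bar C=C(\bar L,D)$. Note that $\bar C$ and $C(L,D)$ have the same nonzero eigenvalues.

\begin{lemma}\label{lem:reduce}
Strong coupling synchronizes $(L,D)$ if and only if $\bar C$ is positive stable. In that case $\xi>c\|P\|$ suffices, where $P\bar C+\bar C^TP=2I$. If $\bar C$ is unstable, then strong coupling desynchronizes $(L,D)$.
\end{lemma}
\begin{IEEEproof}
Let $y=(Q^T\otimes I)x$ and let $\hat x$ be the mean of the $x_i$, so that $\|y\|=\|x-e\otimes\hat x\|$. Then $\dot y=g-\xi\bar Cy$, where
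\[
g=(Q^T\otimes I)\big(F(x,t)-e\otimes f(\hat x,t)\big),\qquad\|g\|\le c\|y\| .
\]
If $\bar C$ is positive stable, then $P\succ0$ and $v=y^TPy$ satisfies $\dot v\le2(c\|P\|-\xi)\|y\|^2$. So $y\to0$ for $\xi>c\|P\|$. If $\bar C$ is not positive stable, then for $f=0$ Eq.~(\ref{eqn:main}) is not globally synchronizing for any $\xi$.

If $\bar C$ is unstable, choose $\eta>0$ so that $K=\bar C+\eta I$ is unstable and has no eigenvalue on the imaginary axis. Solve a Lyapunov equation on each of the two spectral subspaces of $K$ belonging to the open half planes. After scaling, this gives a real symmetric $P'$ that has a positive eigenvalue and satisfies $P'K+K^TP'\preceq-2I$. For $v=y^TP'y$ and $\xi>c\|P'\|$,
\[
\dot v\geq2\xi\eta v+2(\xi-c\|P'\|)\|y\|^2\geq2\xi\eta v .
\]
Thus $\|y\|\to\infty$ whenever $v$ is initially positive.
\end{IEEEproof}

\subsection{Directed, balanced and commuting networks}

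\begin{theorem}\label{thm:main}
Let $D$ be a real tuple. Fix one of the following classes, in which $n$ is arbitrary, together with its condition.
\begin{center}
\begin{tabular}{lc}
\hline
Class & Condition on $D$\\
\hline
all multinetworks & (T)\\
balanced multinetworks & (S)\\
commuting multinetworks & (H)\\
\hline
\end{tabular}
\end{center}
\begin{enumerate}
\item Strong coupling synchronizes $(L,D)$ for every $L$ in the class whose graph sum is rooted if and only if the condition holds and every $D_k$ is nonsingular.
\item Strong coupling synchronizes $(L,D)$ for every $L$ in the class whose layers are all rooted if and only if the condition holds and $D_\Sigma$ is nonsingular.
\item If the condition fails, then strong coupling desynchronizes $(L,D)$ for some $L$ in the class whose layers are unweighted and strongly connected.
\end{enumerate}
The statements for the third class remain true if the $L_k$ are also required to be normal.
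\end{theorem}
\begin{IEEEproof}
Part 3) follows from Theorem \ref{thm:unstable} and Lemma \ref{lem:reduce}, and it shows that the condition is necessary in 1) and 2). If layer $l$ is the complete graph and the others are empty, then $\bar C=nI\otimes D_l$. If all layers are complete, then $\bar C=nI\otimes D_\Sigma$. These multinetworks have symmetric $L_k$ and lie in every class, so the nonsingularity assumptions are necessary too.

For sufficiency, apply Lemma \ref{lem:suff} with $A=D$ and $M=\bar L$. In 1), the graph of $\sum_k\gamma_kL_k$ is rooted whenever all $\gamma_k>0$, which gives (a). In 2), it is rooted whenever the $\gamma_k$ are nonnegative and not all zero, which gives (b). If $L$ is balanced, so are these graphs, and the accretivity requirements hold. If the $L_k$ commute, so do the $\bar L_k$. Hence $\bar C$ is positive stable, and Lemma \ref{lem:reduce} applies.
\end{IEEEproof}

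The first row removes every algebraic assumption on the Laplacian matrices from the graph sum criterion of \cite{wu2021}, and identifies all $D$ for which this can be done. For symmetric positive definite $D_k$ the result takes a simple form.

\begin{corollary}\label{cor:sym}
Let the $D_k$ be symmetric positive definite.
\begin{enumerate}
\item Strong coupling synchronizes $(L,D)$ for every $L$ with rooted graph sum if and only if the $D_k$ commute. If they do not, it desynchronizes $(L,D)$ for some $L$ with unweighted strongly connected layers.
\item If $L$ is balanced with rooted graph sum and $f$ is Lipschitz with constant $c$, then Eq.~(\ref{eqn:main}) is globally synchronizing for
\[
\xi>\frac{c}{\lambda_2(\He L_\Sigma)\,\min_k\lambda_1(D_k)} .
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
A simultaneous triangularization can be made unitary by the Gram--Schmidt process, and a Hermitian triangular matrix is diagonal. So here (T) is equivalent to commutativity, which gives 1). For 2), use $v=\|y\|^2$ in the proof of Lemma \ref{lem:reduce}, together with Eq.~(\ref{eqn:energy}) and $\lambda_1(\He\bar L_\Sigma)=\lambda_2(\He L_\Sigma)$.
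\end{IEEEproof}

If the $L_k$ are commuting and normal, then $\lambda_2(\He L_\Sigma)$ is a sum of real parts of eigenvalues, one from each $L_k$ and not all zero. The constant in 2) is then at most the one in \cite[Corollary 3.1]{wu2021}.

\subsection{Examples}\label{sec:examples}

Let $r=1$, let the graph be the directed cycle on three vertices, and let $D_1=\left(\begin{smallmatrix}1&-2\\2&1\end{smallmatrix}\right)$. Both $L_1$ and $D_1$ are normal and $D_1$ is positive stable, so the hypotheses of \cite[Corollary 3.1]{wu2021} hold. However, $L_1\otimes D_1$ has the eigenvalue $\frac12(3+\ii\sqrt3)(1+2\ii)$, whose real part is $\frac32-\sqrt3<0$. By Theorem \ref{thm:main}, the hypothesis on $D$ that must be added for strong coupling to synchronize all the networks considered there is exactly (H).

The three conditions are distinct. The pair $\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ satisfies (S) but not (T). Next let $D_k=I+N_k$, with the classical pair
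\[
N_1=\begin{pmatrix}0&1&0\\0&0&-1\\0&0&0\end{pmatrix},\qquad
N_2=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix}.
\]
Every linear combination of $N_1$ and $N_2$ is nilpotent, so (H) holds. If (S) held, the Hermitian diagonal blocks would be identity matrices, and $N_1N_2$ would be nilpotent. But $N_1N_2=\mathrm{diag}(1,-1,0)$. For this $D$, strong coupling synchronizes every commuting multinetwork with rooted graph sum, and it desynchronizes some balanced one.

\subsection{Connected undirected networks}

\begin{theorem}\label{thm:undirected}
Let $D$ be a real tuple. Strong coupling synchronizes $(L,D)$ for every $L$ whose layers are all undirected and connected if and only if $D$ satisfies (U).
\end{theorem}
\begin{IEEEproof}
For such $L$ the $\bar L_k$ are symmetric positive definite, so (U) is sufficient by Lemmas \ref{lem:U} and \ref{lem:reduce}. If (U) fails, then $C(M,D)$ is not positive stable for some real symmetric positive definite $M_k$. Replacing $M_k$ by $M_k\oplus M_k$, we may assume that their order is at least $2$. Lemma \ref{lem:embed} gives connected undirected layers with $\bar L_k(Q^TX)=(Q^TX)M_k$. Since $e^TX=0$, the matrix $Q^TX$ has full column rank. So $\bar C$ is not positive stable.
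\end{IEEEproof}

\subsection{Fixed networks and arbitrary coupling matrices}

Since $C(M,A)$ and $C(A,M)$ are similar, we can also fix the networks and let $D$ vary. This identifies the property of the $L_k$ that should replace commutativity and normality for a given class of $D_k$.

\begin{theorem}\label{thm:dual}
Let $L$ be a multinetwork, and fix a row of the following table.
\begin{center}
\begin{tabular}{p{2.1in}c}
\hline
The matrices $D_k$ are & Condition on $\bar L$\\
\hline
strictly row diagonally dominant with positive diagonal & (T)\\
strictly accretive & (S)\\
commuting and positive stable & (H)\\
symmetric positive definite & (U)\\
\hline
\end{tabular}
\end{center}
Strong coupling synchronizes $(L,D)$ for every real tuple $D$ of that kind, of every order $m$, if and only if the graph sum is rooted and $\bar L$ satisfies the condition.
\end{theorem}
\begin{IEEEproof}
The choice $D_k=I$ shows that the graph sum must be rooted. Assume that it is, so that $\bar L_\Sigma$ is positive stable. By Lemma \ref{lem:reduce} we must decide when $C(D,\bar L)$ is always positive stable. For the last row this is Lemma \ref{lem:U}.

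In the other rows, every combination $\sum_k\gamma_kD_k$ with nonnegative $\gamma_k$, not all zero, is positive stable. This follows from Gershgorin's theorem, from strict accretivity of the combination, and from simultaneous triangularization, respectively. So the condition is sufficient by Lemma \ref{lem:suff}(b) with $A=\bar L$ and $M=D$.

If the condition fails, Theorem \ref{thm:unstable} gives a multinetwork $L'$ for which $C(L',\bar L)$ is unstable. It is balanced in the second row and commuting in the third. For small $\epsilon>0$ the matrices $D_k=L_k'+\epsilon I$ are of the required kind, and $C(D,\bar L)$ is still unstable.
\end{IEEEproof}

\section{Discrete-time systems}\label{sec:discrete}

The discrete-time model of \cite{wu2021}, with constant coupling and no input, is
\begin{equation}\label{eqn:discrete}
x(p+1)=\big(I-\xi C(L,D)\big)F(x(p),p).
\end{equation}
The choice $f(z,p)=z$ gives a consensus iteration with step size $\xi$.

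\begin{theorem}\label{thm:discrete}
If $\bar C$ is positive stable, there are $\xi_0,\beta>0$ such that Eq.~(\ref{eqn:discrete}) is globally synchronizing whenever $0<\xi<\xi_0$ and every map $z\mapsto f(z,p)-z$ has Lipschitz constant at most $\beta\xi$. Otherwise, for $f(z,p)=z$ it is not globally synchronizing for any $\xi>0$.
\end{theorem}
\begin{IEEEproof}
Let $\bar C$ be positive stable, take $y$, $P$ and $v=y^TPy$ as in Lemma \ref{lem:reduce}, and put $\beta=1/(2\|P\|)$. Then $y(p+1)=(I-\xi\bar C)(y(p)+g)$ with $\|g\|\le\beta\xi\|y(p)\|$. Hence
\[
v(p+1)-v(p)\le\big(-\xi+O(\xi^2)\big)\|y(p)\|^2 ,
\]
where the implied constant depends only on $\bar C$. So $y\to0$ for small $\xi$. If instead $\bar C$ has an eigenvalue $\lambda$ with $\re\lambda\le0$, then $|1-\xi\lambda|\geq1$ for all $\xi>0$, and the powers of $I-\xi\bar C$ do not tend to zero.
\end{IEEEproof}

The equivalences in Theorems \ref{thm:main}, \ref{thm:undirected} and \ref{thm:dual} therefore also describe exactly when the consensus iteration synchronizes for all small step sizes.

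\section{Conclusions}

For identical Lipschitz systems with constant linear coupling, we have determined when a rooted graph sum guarantees synchronization under strong coupling. Two conclusions stand out. First, on arbitrary directed networks the guarantee holds exactly when a change of coordinates turns the coupling into a cascade of scalar couplings with positive gains. Secondly, balance and commutativity of the networks each enlarge the set of admissible nonsingular $D_k$, to those satisfying (S) and (H) respectively.

We have not treated time-varying coupling, and we have not estimated the size of the smallest desynchronizing networks. The exact condition for undirected layers that are connected only jointly is also left open.

\end{document}
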